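# Function reconstruction with the ε-insensitive loss: Sharp bounds and a worst-case instability at twofold oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale and Zhou bounded the error of least square reconstruction independently of the number of samples, and asked for error bounds with Vapnik's ε-insensitive loss. We give such bounds and show how much of the least square theory survives. For $m$ samples with independent zero-mean noise of total variance $\sigma^2$, the optimally tuned scheme behaves, in the worst case over Bessel sequences, as if the noise level were $\sigma m^{1/4}$. For band-limited functions sampled uniformly at $1/\alpha>1$ times the Nyquist rate, the answer is arithmetic. Take $\varepsilon=0$, no penalty, and $1\le p<\infty$. The $\ell^p$ error is at most a constant times the $\ell^p$ norm of the noise, for all summable noise sequences, if and only if $\alpha$ is irrational or $p$ is smaller than its denominator. In the Hilbert space norm this bound therefore holds at every oversampling ratio except 2. The examples for band-limited functions use deterministic noise.

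*Keywords:* Shannon sampling; Function reconstruction; ε-insensitive loss; Bessel sequence; High-pass sequence

## 1. Introduction

This paper concerns the reconstruction of a function from noisy samples by regularization with the ε-insensitive loss. Smale and Zhou [14] proved error bounds for the least square loss in which the number of samples does not appear. They proposed the ε-insensitive scheme as their (6.3) and left its error analysis open. We ask how far their bounds extend to it.

We first bound the error for an arbitrary Bessel sequence under their noise model. With $m$ samples, the bound loses a factor $m^{1/4}$ in the noise level. Examples show that no choice of the parameters avoids this loss, for poor data or for rich data (Theorems 1–3).

The main result concerns uniform oversampling of band-limited functions, with $\varepsilon=0$ and summable noise. Here the loss disappears at every oversampling ratio other than 2. At ratio 2, a deterministic perturbation of arbitrarily small relative energy can make the scheme return the zero function. This is the case $p=2$ of a general law: the critical exponent for stability in $\ell^p$ is the denominator of the bandwidth (Theorems 4–6).

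## 2. Sampling operator and algorithm

Let $\mathcal H$ be a real Hilbert space with norm $\|\cdot\|$, and let $\{E_x\}_{x\in\bar x}$ be a Bessel sequence. This means that the sampling operator

$$S:\mathcal H\to\ell^2(\bar x),\qquad Sf=(\langle f,E_x\rangle)_{x\in\bar x},$$

is bounded. Its adjoint is $S^T$. As in [14], the data are *rich* if $\lambda_{\bar x}:=\inf_{f\ne0}\|Sf\|_2/\|f\|$ is positive, and *poor* otherwise. We write $\|\cdot\|_p$ for the norm of $\ell^p$.

We observe $y=Sf^*+\eta$ with $f^*\in\mathcal H$. Probabilistic statements refer to the noise model of [14].

**Assumption.** The $\eta_x$ are independent, with mean zero and variances $\sigma_x^2$ satisfying $\sum_x\sigma_x^2\le\sigma^2$.

For $\varepsilon,\gamma\ge0$, put $|t|_\varepsilon=\max\{|t|-\varepsilon,0\}$ and $\mathcal E(v)=\sum_x|v_x|_\varepsilon$. The scheme is

$$\tilde f:=\arg\min_{f\in\mathcal H}\big\{\mathcal E(Sf-y)+\gamma\|f\|^2\big\}.\tag{2.1}$$

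In [14] the penalty may be the norm of a smaller space. If that space is a continuously embedded Hilbert space, the functionals remain a Bessel sequence on it, and we simply call it $\mathcal H$.

The objective is convex and lower semicontinuous. When $\gamma>0$ and it is finite somewhere, it has a unique minimizer. We use $\gamma=0$ only where minimizers exist, and $\tilde f$ then denotes the one of least norm.

For a single vector $E\ne0$ with sampled value $y$, direct minimization gives

$$\tilde f=wE,\qquad w=\operatorname{sgn}(y)\min\Big\{\frac{|y|_\varepsilon}{\|E\|^2},\frac1{2\gamma}\Big\}.\tag{2.2}$$

## 3. Error bound for Bessel sequences

The role of the $K$-functional of [14] is played by

$$\mathcal K(f;\varepsilon,\gamma):=\inf\Big\{\|f-S^Tw\|^2+2\varepsilon\|w\|_1:\ w\in\ell^1(\bar x),\ \|w\|_\infty\le\frac1{2\gamma}\Big\}.$$

**Theorem 1.** *Under the Assumption, for every Bessel sequence and all $\varepsilon,\gamma>0$,*

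$$E\|\tilde f-f^*\|^2\le\mathcal K(f^*;\varepsilon,\gamma)+\frac{\sigma^2}{4\gamma\varepsilon}.$$

**Proof.** Since $|t|_\varepsilon\le t^2/(4\varepsilon)$, we have $E\,\mathcal E(\eta)\le\sigma^2/(4\varepsilon)$. Put $h=\tilde f-f^*$. By strong convexity, the objective at $f^*$ exceeds its minimum by at least $\gamma\|h\|^2$. Thus

$$\mathcal E(Sh-\eta)+2\gamma\langle f^*,h\rangle+2\gamma\|h\|^2\le\mathcal E(\eta).$$

If $2\gamma|w_x|\le1$, then $|t|_\varepsilon\ge-2\gamma w_xt-2\gamma\varepsilon|w_x|$ for all $t$. Applying this to each term of $\mathcal E(Sh-\eta)$ gives

$$2\|h\|^2+2\langle f^*-S^Tw,h\rangle\le\mathcal E(\eta)/\gamma+2\varepsilon\|w\|_1-2\langle w,\eta\rangle .$$

The left side is at least $\|h\|^2-\|f^*-S^Tw\|^2$. Take expectations, and then the infimum over $w$. $\square$

**Remark.** This is the variational argument used for exact penalization in [2] and for $L^1$ data fitting in [7]. The $\ell^1$ term in $\mathcal K$ reflects Girosi's equivalence between support vector machines and sparse approximation [6].

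## 4. Poor data

We use the source condition of [14, Proposition 3], normalized as

$$\|S\|\le1,\qquad f^*=(S^TS)^rg,\qquad\|g\|\le1.\tag{4.1}$$

**Theorem 2.** *Let $r>0$, $\bar r=\min\{r,1/2\}$, $m\ge4$ and $0<\sigma m^{1/4}\le1$. Put $\mu=(\sigma m^{1/4})^{1/(2\bar r+1)}$.*

*(1) If $\bar x$ has $m$ elements and (4.1) and the Assumption hold, then the choice $\varepsilon=\frac12\sigma m^{-1/4}$, $\gamma=\frac12\mu^{1-2\bar r}$ gives*

$$\big(E\|\tilde f-f^*\|^2\big)^{1/2}\le\sqrt3\,(\sigma m^{1/4})^{2\bar r/(2\bar r+1)}.$$

*(2) In an infinite dimensional $\mathcal H$ there are $m$ vectors and a function $f^*$ satisfying (4.1), and symmetric noise satisfying the Assumption, such that with probability one*

$$\inf_{\varepsilon\ge0,\ \gamma>0}\|\tilde f-f^*\|\ge c_r\,(\sigma m^{1/4})^{2\bar r/(2\bar r+1)}.$$

*Here $c_r>0$ depends only on $r$.*

**Proof.** (1) Let $\Pi$ be the spectral projection of $S^TS$ onto $(\mu^2,1]$, and let $w=S(S^TS)^{r-1}\Pi g$. Then

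$$\|f^*-S^Tw\|\le\mu^{2\bar r},\qquad\|w\|_\infty\le\|w\|_2\le\mu^{2\bar r-1},\qquad\|w\|_1\le\sqrt m\,\mu^{2\bar r-1}.$$

So $w$ is admissible in Theorem 1, and each of the three resulting terms is at most $\mu^{4\bar r}$.

(2) Put $(\kappa,\nu)=(\mu,1)$ if $r\le1/2$, and $(\kappa,\nu)=(1,\mu)$ otherwise. In both cases

$$\kappa^{2r}\nu=\mu^{2\bar r},\qquad\kappa^{1-2r}=\mu^{1-2\bar r},\qquad\kappa^{2r+1}\nu^2=\sigma m^{1/4}.$$

Choose $0<c\le1/2$ with $c^2(1+(36/5)^{2r})\le1$. Set $\varepsilon_0=\frac12\sigma m^{-1/4}$ and $\gamma_0=\kappa^{1-2r}/c$. We use three kinds of mutually orthogonal blocks.

(A) One line, with unit vector $e$, carries the sampling vector $\kappa e$. The component of $f^*$ is $c\kappa^{2r}e$. There is no noise.

(B) Each of $l=\lfloor m/4\rfloor$ planes, with orthonormal basis $e_1,e_2$, carries the vectors

$$E_1=a(e_1+\nu e_2),\qquad E_2=a(e_1/2-2\nu e_2),\qquad a=\kappa/3.$$

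The component of $f^*$ is $be_1$, where $b=c\kappa^{2r}/(6\sqrt l)$. There is no noise.

(C) Each of $l'=\lfloor\sqrt m/2\rfloor$ lines carries one vector of length $\mu m^{-1/4}$. The component of $f^*$ is zero, and the noise is $\pm2\varepsilon_0$ with equal probabilities.

There are at most $m$ vectors, and we add zero vectors to reach $m$. On each plane, $S^TS=a^2\operatorname{diag}(5/4,5\nu^2)$. Hence (4.1) holds by the choice of $c$. The total variance is at most $\sigma^2$. Problem (2.1) splits over the blocks.

If $\gamma\ge\gamma_0$, then (2.2) shows that the component of $\tilde f$ in (A) has length at most $\kappa/(2\gamma_0)=c\kappa^{2r}/2$. The error is at least $c\mu^{2\bar r}/2$.

Suppose next that $\gamma<\gamma_0$ and $\varepsilon\ge\varepsilon_0$. In a plane (B), first omit the sample $E_2$. Since $b/a\le1/(2\gamma)$, formula (2.2) gives a minimizer $wE_1$ with $0\le w\le b/a$ and residual $\rho_1=\min\{ab,\varepsilon\}$. Its residual at the omitted sample is

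$$\rho_2=\tfrac12\rho_1+\tfrac52wa^2\nu^2.$$

As $l\ge m/7$, we have $5ab\nu^2=5c\,\sigma m^{1/4}/(18\sqrt l)\le\varepsilon_0$. Thus $0\le\rho_2\le\varepsilon$, and $wE_1$ also solves the problem with both samples. Its distance from $be_1$ is at least $b\nu/\sqrt2$. The $l$ planes together give an error of at least $c\mu^{2\bar r}/(6\sqrt2)$.

Finally, let $\gamma<\gamma_0$ and $\varepsilon<\varepsilon_0$. By (2.2), each component in (C) has length at least

$$\min\Big\{\frac{\varepsilon_0m^{1/4}}\mu,\ \frac{\mu m^{-1/4}}{2\gamma_0}\Big\}=\frac c2\mu^{2\bar r}m^{-1/4}.$$

Since $l'\ge\sqrt m/4$, the error is at least $c\mu^{2\bar r}/4$. $\square$

**Remark.** Under (4.1) with $r\le1$, the least square scheme attains the order $\sigma^{2r/(2r+1)}$ for every $m$; see [4]. The worst-case rate of (2.1) stops improving at $r=1/2$. Moreover, taking $\sigma=m^{-1/4}$ shows that no bound depending only on $\sigma$ and $r$ can tend to zero with $\sigma$. This remains so when $\varepsilon$ and $\gamma$ are chosen with knowledge of both $y$ and $f^*$.

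## 5. Rich data

The same factor occurs for tight frames.

**Theorem 3.** *(1) Suppose that $\bar x$ has $m$ elements, $\lambda_{\bar x}>0$, and the Assumption holds with $\sigma>0$. For $\gamma=0$ and $\varepsilon=\frac12\sigma m^{-1/4}$,*

$$E\|\tilde f-f^*\|\le2\sigma m^{1/4}/\lambda_{\bar x}.$$

*(2) There are absolute constants $m_0,c>0$ with the following property. For $m\ge m_0$ and $0<\sigma m^{1/4}\le1$, there are $m$ vectors in $\mathbb R^3$ with $S^TS=I$, a vector $f^*$ with $\|f^*\|\le1$, and noise satisfying the Assumption, such that with probability at least $11/12$*

$$\inf_{\varepsilon,\gamma\ge0}\|\tilde f-f^*\|\ge c\,\sigma m^{1/4}.$$

**Proof.** (1) For $h=\tilde f-f^*$ we have $\mathcal E(Sh-\eta)\le\mathcal E(\eta)\le\|\eta\|_2^2/(4\varepsilon)$. Therefore

$$\lambda_{\bar x}\|h\|\le\|Sh\|_2\le\|\eta\|_2+\varepsilon\sqrt m+\|\eta\|_2^2/(4\varepsilon).$$

The expectation of the right side is at most $\sigma+\sigma m^{1/4}$.

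(2) Put $l=\lfloor m/2\rfloor$, $l'=\lfloor\sqrt m/3\rfloor$ and $\varepsilon_0=\frac12\sigma m^{-1/4}$. Choose $m_0$ so that $l'\ge144$. The frame consists of $e_1$, of $l$ copies of $e_2/\sqrt l$, of $l'$ copies of $12e_3/l'$, and of $\sqrt{1-144/l'}\,e_3$, completed by zero vectors. Let $f^*=(e_1+e_2)/2$.

Only the $l'$ copies of $12e_3/l'$ are noisy. Their noise is $2\varepsilon_0$ with probability $3/4$ and $-6\varepsilon_0$ with probability $1/4$, so the Assumption holds. By Chebyshev's inequality, with probability at least $1-12/l'$ the positive values outnumber the negative ones by at least $l'/4$. We work on this event.

If $\gamma>2$, the first coordinate of $\tilde f$ is less than $1/4$ by (2.2). If $\varepsilon\ge\varepsilon_0$, the loss in the second coordinate vanishes at $\max\{1/2-\varepsilon\sqrt l,0\}$, so that coordinate of $\tilde f$ is no larger. The error is then at least $\min\{1/2,\varepsilon_0\sqrt l\}$.

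In the remaining case, let $t_0=\min\{1/2,\varepsilon_0l'/12\}$. As a function of the third coordinate $t\in(0,t_0)$, the objective has slope at most

$$-\frac{12}{l'}\cdot\frac{l'}4+1+2\gamma t<0.$$

By convexity, the third coordinate of $\tilde f$ is at least $t_0$. In each case the error is at least a constant times $\sigma m^{1/4}$. $\square$

## 6. Shannon sampling

For the rest of the paper, fix $0<\alpha<1$ and put $\tau=\pi\alpha$. Let $\mathcal H$ consist of the real functions in $L^2(\mathbb R)$ whose spectrum (the support of the Fourier transform) lies in $[-\tau,\tau]$. We sample point values on $\bar x=\mathbb Z$, so the oversampling ratio is $1/\alpha$. Write $\|f\|_p$ for the $\ell^p$ norm of the samples. Shannon's theorem gives $\|f\|=\|f\|_2$.

Without a penalty, the least square reconstruction is an orthogonal projection. Its error is at most $\|\eta\|_2$ for every $\alpha$. We ask when (2.1) satisfies a comparable inequality,

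$$\|\tilde f-f^*\|_p\le C\|\eta\|_p.\tag{6.1}$$

This requires $\varepsilon=0$, because noiseless data with $\|f^*\|_\infty\le\varepsilon$ give $\tilde f=0$. With $\varepsilon=0$ we assume $\eta\in\ell^1$, so that the objective is finite at $f^*$. It is coercive even for $\gamma=0$, since $\|f-f^*\|\le\|f-f^*\|_1$. Hence minimizers exist.

**Definition 1.** The *denominator* of $\alpha$ is $q$ if $\alpha=k/q$ in lowest terms. For irrational $\alpha$ we set $q=\infty$.

**Theorem 4.** *Let $1\le p<q$ and $\varepsilon=0$. There are $C,c>0$, depending only on $\alpha$ and $p$, such that every minimizer in (2.1) satisfies (6.1) whenever $f^*\in\mathcal H$, $\eta\in\ell^1$ and $\gamma(\|\eta\|_1+\|f^*\|)\le c$. In particular this holds for $\gamma=0$.*

For rational $\alpha$, the range of $p$ cannot be enlarged.

**Theorem 5.** *Let $q<\infty$ and $\varepsilon=0$. For every sufficiently large $m$ there are $f^*\in\mathcal H$ and $\eta\ne0$, with at most $m$ nonzero entries, such that $\tilde f=0$ for every $\gamma\ge0$, while*

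$$\|f^*\|_q\ge c(\log m)^{1/q}\|\eta\|_q,\qquad\|f^*\|_p\ge c\,m^{1/q-1/p}\|\eta\|_p\quad(q<p\le\infty).$$

*Here $c>0$ depends only on $\alpha$.*

**Remark.** The exponent $1/q-1/p$ is sharp. If $\gamma=0$ and $\eta$ has at most $m$ nonzero entries, then for every $1\le p'<q\le p$, Theorem 4 and Hölder's inequality give

$$\|\tilde f-f^*\|_p\le\|\tilde f-f^*\|_{p'}\le C_{\alpha,p'}\,m^{1/p'-1/p}\|\eta\|_p.$$

For $p=2$, the only exceptional bandwidth is $\alpha=1/2$. There we can give explicit data for which the minimizer is unique even without a penalty.

**Theorem 6.** *Let $\alpha=1/2$, $\varepsilon=0$, $N\ge2$, and*

$$y_n=\begin{cases}n^{-1/2}\sin(\pi n/2),&1\le n\le N,\\ |n|^{-1/2}\cos(\pi n/2),&-N\le n\le-1,\\ 0,&\text{otherwise.}\end{cases}$$

*Then $y=Sf^*+\eta$ with $\eta\in\ell^1$, $\|\eta\|_2\le C$ and $\|f^*\|\ge\sqrt{\log N}-C$, where $C$ is absolute. For every $\gamma\ge0$, the only minimizer in (2.1) is zero.*

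Theorem 4 is proved in Section 7, and Theorems 5 and 6 in Section 8. For random noise we obtain counterparts of the estimates (3.5) and (3.6) of [14].

**Corollary 1.** *Let $\alpha\ne1/2$ and $\varepsilon=\gamma=0$. Suppose that the Assumption holds and $\sum_x\sigma_x<\infty$. Then*

$$E\|\tilde f-f^*\|^2\le C_\alpha\sigma^2.$$

*If also $|\eta_x|\le M$ for all $x$, then for $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\tilde f-f^*\|^2\le C_\alpha\big(2\sigma^2+M^2\log(1/\delta)\big).$$

*The constant depends only on $\alpha$.*

**Proof.** We have $q>2$, and $\eta\in\ell^1$ almost surely. Apply Theorem 4 with $p=2$. For the second estimate, use $E\exp(\eta_x^2/M^2)\le\exp(2\sigma_x^2/M^2)$, independence, and Markov's inequality. $\square$

**Remark.** The noise in Theorems 5 and 6 is deterministic. We have not determined whether Corollary 1 holds at $\alpha=1/2$. At that bandwidth, Theorem 4 still gives $E\|\tilde f-f^*\|^p\le C_p\sum_x\sigma_x^p$ for $1\le p<2$.

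We now describe the closest earlier results. Logan [10] and Donoho and Logan [3] showed that $L^1$ fitting by band-limited functions removes noise exactly when the support of the noise is sufficiently sparse. Theorem 4 places no condition on the support. Simultaneous estimates in two norms are known for suitably constructed near-minimizers of distance functionals; see Kislyakov and Kruglyak [8]. Scheme (2.1) uses exact minimizers, and Theorem 3 shows that a frame inequality alone does not control them.

Error bounds for ε-insensitive regression with deterministic noise appear in [13] for Sobolev spaces, in [9] for integral equations, and in [11] for general kernels. They are expressed through fill distances or power functions and bounds on the individual errors. We know of no earlier result that identifies the factor $m^{1/4}$ or the dependence on the denominator of $\alpha$.

## 7. Stability estimates by Cauchy transforms

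Let $V=\{h\in\mathcal H:\|h\|_1<\infty\}$. For $h\in V$, the continuous function $\sum_nh(n)e^{-in\xi}$ vanishes for $\tau\le|\xi|\le\pi$.

**Definition 2.** A bounded real sequence $s$ is *high-pass* if $\sum_ns_nh(n)=0$ for all $h\in V$.

The main step shows that a high-pass sequence cannot follow the sign of a band-limited function too closely.

**Proposition 1.** *Let $1\le p<q$. There is $C_0=C_0(\alpha,p)$ such that, for every $h\in V$ and every high-pass $s$ with $\|s\|_\infty\le1$,*

$$\|h\|_p\le C_0\,\big\||h|-sh\big\|_p.$$

We use the Paley–Wiener theorem and three standard facts from [5]. An $L^2$ function with spectrum in $[0,\infty)$ extends analytically to the upper half-plane by its Poisson integral. A function in the Hardy space $H^1$ of a half-plane has integral zero along the boundary. The Hilbert transform is bounded on $L^p(\mathbb R)$ for $1<p<\infty$.

For a real sequence $u\in\ell^1$ and $z=x+iL$ with $L>0$, define

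$$\mathcal Cu(z)=\frac1{\pi i}\sum_n\frac{u_n}{n-z}.$$

Then

$$\operatorname{Re}\mathcal Cu(z)=\sum_nu_nP_L(x-n),\qquad P_L(t)=\frac L{\pi(L^2+t^2)}.$$

Given $h$ and $s$ as in Proposition 1, put $U=\operatorname{Re}\mathcal C|h|$. For $j\in\mathbb Z$, let $F_j$ be the transform $\mathcal C$ of the sequence $(s_{n+j}h(n))_n$. Positivity of $P_L$ gives

$$|\operatorname{Re}F_j|\le U.\tag{7.1}$$

The next lemma says that shifting $s$ nearly rotates this transform. It is a discrete relative of Bedrosian's product theorem [1].

**Lemma 1.** *There is $C_1=C_1(\alpha)$ such that, for $L=\operatorname{Im}z\ge1$,*

$$|F_j(z)-e^{ij\tau}F_0(z)|\le\frac{C_1|j|}L\,U(z).$$

**Proof.** Extend $h$ to an entire function, and put

$$A=h(z)e^{i\tau z},\qquad g(t)=\frac{h(t)-Ae^{-i\tau t}}{t-z}.$$

The function $g$ is entire, of exponential type at most $\tau$, and square integrable on $\mathbb R$. Its spectrum therefore lies in $[-\tau,\tau]$. The same is true of

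$$g(t-j)-e^{ij\tau}g(t)=\frac{h(t-j)}{t-j-z}-e^{ij\tau}\frac{h(t)}{t-z}-\frac{jAe^{i\tau(j-t)}}{(t-j-z)(t-z)}.$$

This function has summable samples, so its real and imaginary parts lie in $V$. Summing it against $s$ gives

$$\pi i\big(F_j(z)-e^{ij\tau}F_0(z)\big)=jA\sum_n\frac{s_ne^{i\tau(j-n)}}{(n-j-z)(n-z)}.$$

By the Cauchy–Schwarz inequality, the last sum has modulus at most $\sum_n|n-z|^{-2}\le(\pi+1)/L$.

It remains to show that $|A|\le C_\alpha U(z)$. The function $e^{i\tau t}h(t)$ has spectrum in $[0,2\tau]$, so

$$|A|\le\int P_L(x-t)|h(t)|\,dt.$$

Choose a Schwartz function $\psi$ whose Fourier transform equals 1 on $[-\tau,\tau]$ and is supported in $(-\pi,\pi)$. Then $h(t)=\sum_nh(n)\psi(t-n)$. For $L\ge1$ we have $P_L(v-t)\le2(1+t^2)P_L(v)$. Hence

$$|A|\le2U(z)\int(1+t^2)|\psi(t)|\,dt.\qquad\square$$

**Proof of Proposition 1.** Put $d=|h|-sh\ge0$. Since $s$ is high-pass, $\|d\|_1=\|h\|_1$. We may thus assume $p>1$ and $h\ne0$.

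Choose $j\ge1$ such that

$$\theta:=\operatorname{dist}(j\tau,\pi\mathbb Z)\in(0,\pi/p).$$

For irrational $\alpha$ this is possible by density. For $\alpha=k/q$, take $jk\equiv1\pmod q$, which gives $\theta=\pi/q$. This is the only place where $p<q$ is used. Now fix

$$\varphi_0\in\Big(\frac\theta2,\frac\pi{2p}\Big),\qquad b=2\sin\frac\theta2\,\sin\Big(\varphi_0-\frac\theta2\Big),\qquad L=\max\Big\{1,\frac{2C_1j}b\Big\}.$$

All integrals below are taken along the line $\operatorname{Im}z=L$.

Let $G=\mathcal C|h|$ and $W=\mathcal Cd$, so that $F_0=G-W$. Since $\operatorname{Re}G=U>0$, we can write $G=|G|e^{i\varphi}$ with $|\varphi|<\pi/2$. By (7.1) and Lemma 1, applied to $j$ and $-j$,

$$|\operatorname{Re}(e^{\pm ij\tau}G)|\le U+\tfrac b2|G|+|W|.$$

The larger of the two left sides is $|G|\cos(|\varphi|-\theta)$. Subtracting $U=|G|\cos\varphi$ gives

$$2\sin\frac\theta2\,\sin\Big(|\varphi|-\frac\theta2\Big)|G|\le\frac b2|G|+|W|.$$

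Consequently,

$$|G|\le\frac2b|W|\quad\text{on }\Omega:=\{|\varphi|\ge\varphi_0\}.\tag{7.2}$$

The principal power $G^p$ is analytic in the upper half-plane. By Minkowski's inequality, using $\|h\|_1<\infty$ and $p>1$, it belongs to $H^1$ of the half-plane $\operatorname{Im}z>L$. Therefore

$$0=\operatorname{Re}\int G^p\ge\cos(p\varphi_0)\int_{\Omega^c}|G|^p-\int_\Omega|G|^p.$$

Together with (7.2), this yields

$$\int|G|^p\le\Big(1+\frac1{\cos(p\varphi_0)}\Big)\Big(\frac2b\Big)^p\int|W|^p.\tag{7.3}$$

For $|x-n|\le1/2$ we have $|G|\ge U\ge P_L(1/2)|h(n)|$. The left side of (7.3) is thus at least $P_L(1/2)^p\|h\|_p^p$.

Since $\sum_nP_L(x-n)\le2$, Hölder's inequality gives $\int|\operatorname{Re}W|^p\le2^{p-1}\|d\|_p^p$. The function $\operatorname{Im}W$ is the Hilbert transform of $\operatorname{Re}W$. So the right side of (7.3) is at most a constant times $\|d\|_p^p$. $\square$

**Remark.** The identity $\int G^p=0$ is the device in M. Riesz's proof of the conjugate function theorem. The angle $\pi/(2p)$ and the power functions used in Section 8 are familiar from its sharp form, due to Pichorides [12]. In our problem the opening of the sector is set by the rotations $\pm e^{ij\tau}$.

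**Proof of Theorem 4.** Let $\tilde f$ be any minimizer. Then $h=\tilde f-f^*$ minimizes $\|h-\eta\|_1+\gamma\|f^*+h\|_2^2$ over $V$. Both terms are continuous convex functions on $\ell^1$. The subdifferential optimality condition therefore provides a sequence $s$ with $\|s\|_\infty\le1$ such that

$$s_n(h(n)-\eta_n)=|h(n)-\eta_n|\ \text{ for all }n,\qquad s+2\gamma S\tilde f\ \text{ is high-pass}.$$

The first relation implies $|h|-sh\le2|\eta|$.

Put $\beta=2\gamma\|\tilde f\|_\infty$ and $s'=(s+2\gamma S\tilde f)/(1+\beta)$. Then $s'$ is high-pass, $\|s'\|_\infty\le1$ and $\|s'-s\|_\infty\le2\beta$. Proposition 1 gives

$$\|h\|_p\le2C_0\|\eta\|_p+2C_0\beta\|h\|_p.$$

Comparing the objective at $\tilde f$ and at $f^*$ shows that $\beta^2\le4(\gamma\|\eta\|_1+\gamma^2\|f^*\|^2)$. For $c$ small enough we thus have $4C_0\beta\le1$, and (6.1) follows with $C=4C_0$. $\square$

## 8. Lower bounds for rational bandwidth

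Let $\alpha=k/q$ in lowest terms, so that $1\le k<q$. Let $\mathcal T$ be the $(k+1)$-dimensional space of real functions

$$u(t)=\sum_{|l|\le k,\ l\equiv k\ (\mathrm{mod}\ 2)}c_le^{i\pi lt/q}.$$

Write $\omega(u)=c_k$ for the coefficient at the edge frequency $\tau$. We first find two such functions with different phases whose signs agree with a single high-pass sequence.

**Lemma 2.** *There are $u_1,u_2\in\mathcal T$, neither vanishing identically on $\mathbb Z$, and a high-pass $s$ with $\|s\|_\infty\le1$, such that*

$$\omega(u_2)=e^{i\pi/q}\omega(u_1),\qquad s_nu_j(n)=|u_j(n)|\quad(n\in\mathbb Z,\ j=1,2).$$

**Proof.** For $u\in\mathcal T$, the function $e^{i\tau t}u(t)$ is a polynomial of degree at most $k$ in $e^{2\pi it/q}$. A nonzero $u$ therefore has at most $k$ zeros in $[0,q)$, and $\sum_{n=0}^{q-1}|u(n)|$ is a norm on $\mathcal T$. This norm is invariant under integer shifts, because $u(t+q)=(-1)^ku(t)$.

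Let $Q\subset\mathbb C$ be the image of its unit ball under $\omega$. It is a convex polygon with 0 in its interior. It is invariant under multiplication by $-1$ and by $e^{i\pi k/q}$, and hence by $e^{i\pi/q}$.

Every vertex of $Q$ is the image of an extreme point $u$ of the ball. Such a $u$ has $k$ zeros among $0,\dots,q-1$. Otherwise, a dimension count gives $v\ne0$ in $\mathcal T$ that vanishes at these zeros and satisfies $\sum_{n=0}^{q-1}\operatorname{sgn}(u(n))v(n)=0$. Then $u\pm\delta v$ would have norm one for small $\delta$.

It follows that

$$u(t)=a\prod_{j=1}^k\sin\frac{\pi(t-z_j)}q,\qquad\omega(u)=a(2i)^{-k}e^{-i\pi\sum_jz_j/q},$$

with $a$ real and the $z_j$ integers. The vertices of $Q$ thus lie on $2q$ equally spaced rays. By its rotational symmetry, $Q$ is a regular $2q$-gon.

Choose $u_1,u_2$ of norm one whose images are consecutive vertices, with $\omega(u_2)=e^{i\pi/q}\omega(u_1)$. Let $\ell$ be the real linear functional on $\mathbb C$ that equals 1 at both. Then $|\ell|\le1$ on $Q$. By the Hahn–Banach theorem,

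$$\ell(\omega(u))=\sum_{n=0}^{q-1}s_nu(n)\qquad(u\in\mathcal T)$$

for some real numbers with $|s_n|\le1$. Extend them by $s_{n+q}=(-1)^ks_n$. Taking $u=u_j$ shows that $s_nu_j(n)=|u_j(n)|$ for all $n$.

Finally, expand $s$ in the sequences $e^{i\pi ln/q}$ with $l\equiv k\pmod 2$ and $-q<l\le q$, which are orthogonal on $\{0,\dots,q-1\}$. Since $s$ annihilates the kernel of $\omega$, only terms with $|l|\ge k$ occur. Hence $s$ is high-pass. $\square$

**Proof of Theorem 5.** Define real linear functionals $a_1,a_2$ on $\mathbb C$ by

$$\zeta=a_1(\zeta)e^{i\pi/(2q)}+a_2(\zeta)e^{-i\pi/(2q)}.$$

Both are nonnegative on the closed sector $\Sigma=\{|\arg\zeta|\le\pi/(2q)\}$. For a complex function $F$, put

$$\Lambda F(t)=a_1(F(t))\,u_1(t)+a_2(F(t))\,u_2(t).$$

If $F(n)\in\Sigma$, Lemma 2 gives

$$s_n\Lambda F(n)=a_1(F(n))|u_1(n)|+a_2(F(n))|u_2(n)|=|\Lambda F(n)|.\tag{8.1}$$

Also, $\Lambda F\in\mathcal H$ whenever $F\in L^2$ has spectrum in $[0,\pi/q]$. To see this, expand $u_1$ and $u_2$. The functions $a_j(F)$ have spectrum in $[-\pi/q,\pi/q]$, so the terms with $|l|\le k-2$ stay in the band. The term with $l=k$ is

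$$\omega(u_1)e^{i\pi/(2q)}\,\overline{F(t)}\,e^{i\tau t},$$

whose spectrum lies in $[\tau-\pi/q,\tau]$. The term with $l=-k$ is its conjugate.

We now construct $F$. Put $\beta=1/q$ and

$$\Psi_0(t)=e^{i\pi\beta\operatorname{sgn}(t)/2}|t|^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\xi^{\beta-1}e^{it\xi}\,d\xi.$$

This function takes values in $\Sigma$, and as a tempered distribution it has spectrum in $[0,\infty)$. Let $\phi\ge0$ be an even Schwartz function with $\hat\phi(0)=\int\phi=1$ and spectrum in $[-\pi/q,\pi/q]$. Set

$$\Psi=\phi*\Psi_0,\qquad\Theta(t)=-\int_0^\infty\xi\hat\phi(\xi)e^{it\xi}\,d\xi.$$

Both functions are bounded and have spectrum in $[0,\pi/q]$. Since $\Sigma$ is a convex cone, $\Psi$ takes values in it. For $|t|\ge1$,

$$\Psi(t)=\Psi_0(t)+O(|t|^{-2-\beta}),\qquad\Theta(t)=t^{-2}+O(|t|^{-3}).\tag{8.2}$$

The first estimate follows from Taylor's formula, as $\phi$ is even and rapidly decreasing. The second follows from three integrations by parts.

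For $N\ge1$ define

$$F(t)=\Psi(t)+N^{-\beta}\big(\Theta(t/N)-\Psi(t/N)\big).$$

Its spectrum lies in $[0,\pi/q]$. By (8.2) and the homogeneity of $\Psi_0$, with constants independent of $N$,

$$\sup_t|F(t)-\Psi(t)|\le CN^{-\beta},\qquad F(t)=N^{-\beta}\Big(\frac{N^2}{t^2}+O\big(|N/t|^{2+\beta}\big)\Big)\quad(|t|\ge N).\tag{8.3}$$

Thus $f^*:=\Lambda F$ belongs to $V$. Moreover, there is an integer $D\ge1$, independent of $N$, such that $F(t)\in\Sigma$ for $|t|>DN$.

Take $N=\lfloor(m-1)/(2D)\rfloor$. Set $y_n=\Lambda\Psi(n)$ for $|n|\le DN$, and $y_n=f^*(n)$ otherwise. The noise $\eta=y-Sf^*$ has at most $m$ nonzero entries, each of size $O(m^{-1/q})$. Hence

$$\|\eta\|_p\le Cm^{1/p-1/q}\qquad(q\le p\le\infty).\tag{8.4}$$

By (8.1), $s_ny_n=|y_n|$ for all $n$. Since $y\in\ell^1$, every $f$ of finite loss lies in $V$, and for such $f$,

$$\|y-Sf\|_1\ge\sum_ns_n(y_n-f(n))=\|y\|_1.\tag{8.5}$$

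So zero minimizes both the loss and the penalty, and $\tilde f=0$ for every $\gamma\ge0$.

It remains to bound $f^*$ from below. For $n\ge1$,

$$a_1(\Psi(n))=\int_0^\infty\phi(n-t)t^{-\beta}\,dt\ge cn^{-\beta}.$$

By (8.1), $|y_n|\ge cn^{-1/q}|u_1(n)|$ for $1\le n\le N$. The sequence $|u_1(n)|$ is periodic and not identically zero. For large $m$ we obtain $\|y\|_\infty\ge c$ and $\|y\|_q\ge c(\log m)^{1/q}$.

By (8.4), the same lower bounds hold for $f^*$ with a smaller constant. Since $\|f^*\|_p\ge\|f^*\|_\infty$, comparison with (8.4) gives both inequalities of the theorem. Finally, (8.5) with $f=f^*$ shows that $\eta\ne0$. $\square$

**Proof of Theorem 6.** For $\alpha=1/2$, Lemma 2 holds with

$$u_1(t)=\sin\frac{\pi t}2,\qquad u_2(t)=\cos\frac{\pi t}2,\qquad s_n=u_1(n)+u_2(n)\in\{-1,1\}.$$

The data in the theorem equal $\Lambda\Psi_0(n)$ for $1\le|n|\le N$. Take $f^*=\Lambda F$ as above, with this $N$. By (8.2) and (8.3), the sequence $\eta=y-Sf^*$ is summable and $\|\eta\|_2\le C$. Since $\|y\|_2^2=\sum_{n=1}^N1/n$, the lower bound for $\|f^*\|$ follows.

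Inequality (8.5) holds again, so zero minimizes the loss. It suffices to show that no other function does. Let $B$ be the finite support of $y$, and let $f\in V$ give equality in (8.5). Then

$$s_nf(n)\le0\qquad(n\notin B).\tag{8.6}$$

The set $B$ contains at most one element of each pair $\{2j,2j+1\}$. For $b\in B$, let $b'$ be the midpoint of its pair, and define

$$R(t)=\prod_{b\in B}\frac{t-b}{t-b'}=1+\sum_{b\in B}\frac{r_b}{t-b'},$$

where the $r_b$ are real. Then $R=0$ on $B$, and $R(n)>0$ at all other integers. Since $b'-1/2$ is even,

$$\frac{s_n}{n-b'}=\pm\sqrt2\,(-1)^n\,\frac{\sin(\pi(n-b')/2)}{n-b'},$$

with a sign independent of $n$. This sequence lies in $\ell^2$ and has spectrum in $\pi/2\le|\xi|\le\pi$. It is therefore high-pass by Parseval's identity.

Hence $(s_nR(n))_n$ is high-pass, and

$$\sum_{n\notin B}R(n)s_nf(n)=0.$$

By (8.6), every term vanishes. Thus $\sum_nf(n)e^{-in\xi}$ is a trigonometric polynomial. It vanishes on an interval, so $f=0$. $\square$
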